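# A short proof of the minimax rate for density estimation with conditionally heteroscedastic normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a density on $[-1,1]$ from two replicates per individual, when the scale of the measurement errors is an unknown bounded function of the latent variable. Delaigle, Meister and Zhang showed that, for conditionally normal errors and densities of integer Sobolev smoothness $m$, a Legendre series estimator attains the minimax mean integrated squared error rate $(\log n/\log\log n)^{-2m}$. We give a short, self-contained proof for the same estimator and under the same assumptions, with smaller finite sample bounds. Their analysis of the singular values of a moment matrix is replaced by a closed formula for the only row of its inverse that the estimator uses. The lower bound comes from a dimension count and Taylor's formula. With a smaller truncation constant, the upper bound extends to known symmetric error densities that satisfy a moment growth condition.

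*MSC2020 subject classifications:* Primary 62G07; secondary 62G20

*Keywords:* Complex normal distribution; deconvolution; Legendre polynomials; minimax rates; replicated data

## 1. Introduction

Many variables of interest can only be recorded with noise. In the classical formulation, each measurement is the sum of a latent variable $X$ and an error independent of $X$, and the density $f_X$ is recovered by Fourier inversion. See [1] and [12] for kernel estimators, and [3] for their optimal rates. This route is closed when the spread of the errors changes with $X$. A model for that situation is

$$W_{i,j}=X_i+\sigma(X_i)U_{i,j},\qquad i=1,\dots,n,\quad j=1,2, \tag{1.1}$$

where the function $\sigma$ is unknown. Bayesian semiparametric procedures for models of this kind were developed in [10] and [8].

Delaigle, Meister and Zhang [2] constructed a consistent nonparametric estimator of a compactly supported $f_X$ in model (1.1). They estimate each moment of $X$ by solving a linear system in the mixed moments of the replicates, and insert the results into a Legendre series. Their main result is that, for normal $U_{i,j}$'s and bounded $\sigma$, this estimator attains the optimal rate $(\log n/\log\log n)^{-2m}$ over Sobolev classes of integer order $m$.

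Their proof, which is the only one we know of, has three substantial parts. The variance is controlled through the smallest singular value of the linear system, using a generating polynomial, the Markov brothers' inequality for derivatives of every order, and a weighted combination of the resulting bounds. The bias is handled by an induction on binomial sums of Legendre coefficients. Optimality is obtained from a sufficiency reduction and a modification of the proof of a theorem in [5].

We show that the singular values are not needed. Given $X_i$, the complex variable

$$Z_i=\frac{W_{i,1}+W_{i,2}}2+\mathrm i\,\frac{W_{i,1}-W_{i,2}}2$$

is rotationally symmetric about $X_i$ when the errors are normal, so that $\mathbb E(Z_i^\ell\mid X_i)=X_i^\ell$ whatever $\sigma$ is. Expanding $Z_i^\ell$ by the binomial theorem, and merging the monomials that differ by an exchange of the replicates, gives exactly the coefficients that [2] defines by matrix inversion. Their absolute values sum to at most $2^{\ell/2}$, which is all that the variance bound requires. The bias then takes one integration by parts identity, and the lower bound takes one dimension count. No result of [2] or [5] is used.

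Several of these ingredients are known. The identity for $Z_i$ is the two-replicate case of the unbiased estimator of a function of a normal mean due to Stefanski, Novick and Devanarayan [13], which builds on [11]. It was applied to kernel density estimation from heteroscedastic replicates in [4]. Our contribution on this point is to see that it solves the linear system of [2]. The bias argument is classical in the theory of spectral and finite element methods, see e.g. [9], and we include it in full. The balance of bias and variance for Legendre estimators of mixing densities was studied in general form in [7]. The lower bound combines Le Cam's two-point method [14] and moment matching, as in [5], with the disjoint bump argument familiar from the theory of widths [6].

Section 2 sets out the assumptions, and Section 3 recalls the estimator. The risk bounds and their optimality are stated in Section 4, and Section 5 treats errors that are not normal. All proofs are in Appendix A.

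## 2. Model and notation

In (1.1), the $X_i$'s and $U_{i,j}$'s are mutually independent. The $X_i$'s have density $f_X$, and the $U_{i,j}$'s have a known even density $f_U$. We write $U,U_1,U_2$ for independent variables with density $f_U$, and put $\mu_\ell=\mathbb E(U^\ell)$. The inner product and norm of $L_2([-1,1])$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|v|_1$ is the sum of the absolute values of the entries of a vector $v$.

Throughout, the integer $m\ge1$ and the constants $c,d\in(0,\infty)$ are arbitrary but fixed. Let $\mathcal F(c,m)$ consist of the densities $f$ that vanish outside $[-1,1]$, have $m$ continuous derivatives on $(-1,1)$, and satisfy $\|f^{(m)}\|^2\le c$. The parameter space is

$$\Theta=\{(f_X,\sigma):\ f_X\in\mathcal F(c,m),\ \sigma\text{ measurable},\ 0<\sigma\le d\text{ on }[-1,1]\}.$$

The orthonormal Legendre basis of $L_2([-1,1])$ is given, for $k\ge0$, by

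$$\varphi_k(x)=\sum_{\ell=0}^k a_{k,\ell}\,x^\ell,\qquad a_{k,\ell}=2^k\sqrt{k+1/2}\,\binom k\ell\binom{(k+\ell-1)/2}{k}. \tag{2.1}$$

The coefficients of $f_X$ in this basis are $f_{X,k}=\langle f_X,\varphi_k\rangle=\sum_{\ell=0}^k a_{k,\ell}\,\mathbb E(X_1^\ell)$.

## 3. The estimator of $f_X$

We describe the estimator of [2] in terms of polynomials. Fix $\ell\ge1$ with $\mathbb E|U|^\ell<\infty$, and let $q=\lfloor\ell/2\rfloor$. For a real homogeneous polynomial $p(y_1,y_2)$ of degree $\ell$, put

$$(Lp)(x,s)=\mathbb E\,p(x+sU_1,\,x+sU_2).$$

This polynomial is homogeneous of degree $\ell$, and it is even in $s$ because $f_U$ is even. It therefore lies in the $(q+1)$-dimensional space $V_\ell$ with basis $x^{\ell-2r}s^{2r}$, $r=0,\dots,q$. In particular, for $\nu=0,\dots,\ell$,

$$Q_\nu:=L(y_1^{\ell-\nu}y_2^\nu)=\sum_{r=0}^q M_{\nu,r}\,x^{\ell-2r}s^{2r},\qquad M_{\nu,r}=\sum_{j=0}^r\binom{\nu}{2j}\binom{\ell-\nu}{2r-2j}\mu_{2j}\,\mu_{2r-2j}.$$

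The square matrix $\mathcal M_U(\ell)=(M_{\nu,r})_{0\le\nu,r\le q}$ is the one in equation (3.6) of [2]. It is invertible by Lemma 1 below. The first row $\gamma_\ell=(\gamma_{\ell,0},\dots,\gamma_{\ell,q})$ of its inverse is thus the unique solution of

$$\sum_{\nu=0}^q\gamma_{\ell,\nu}\,Q_\nu(x,s)=x^\ell. \tag{3.1}$$

Let $T_{i,0}=1$ and, for $\ell\ge1$, let $T_{i,\ell}=\sum_{\nu=0}^{q}\gamma_{\ell,\nu}W_{i,1}^{\ell-\nu}W_{i,2}^\nu$. Evaluating (3.1) at $(x,s)=(X_i,\sigma(X_i))$ gives

$$\mathbb E(T_{i,\ell}\mid X_i)=X_i^\ell. \tag{3.2}$$

For a truncation parameter $K>0$, which need not be an integer, the estimator in equation (3.14) of [2] is

$$\hat f_X=\frac12+\sum_{k=1}^{\lceil K\rceil}w_k\,\hat f_{X,k}\,\varphi_k,\qquad \hat f_{X,k}=\frac1n\sum_{i=1}^n\sum_{\ell=0}^k a_{k,\ell}\,T_{i,\ell}, \tag{3.3}$$

where $w_k=\min(1,K+1-k)$.

## 4. Theoretical properties

The following lemma contains all that we need to know about the matrices $\mathcal M_U(\ell)$.

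**Lemma 1.** *Let $\ell\ge1$.*

*(a). If $f_U$ is even and $\mathbb E|U|^\ell<\infty$, then $\mathcal M_U(\ell)$ is invertible.*

*(b). If $U\sim N(0,1)$, then for $\nu=0,\dots,\lfloor\ell/2\rfloor$,*

$$\gamma_{\ell,\nu}=\big(2-1\{2\nu=\ell\}\big)\,2^{-\ell/2}\binom\ell\nu\cos\frac{(\ell-2\nu)\pi}4 .$$

*In particular, $|\gamma_\ell|_1\le2^{\ell/2}$.*

For example, with normal errors, $T_{i,2}=W_{i,1}W_{i,2}$ and $T_{i,3}=(3W_{i,1}^2W_{i,2}-W_{i,1}^3)/2$.

We turn to the risk $\mathrm{MISE}_n(f_X)=\mathbb E\|\hat f_X-f_X\|^2$, starting with bounds that hold for every $n$.

**Theorem 1.** *Let $\hat f_X$ be given by (3.3) with $\lceil K\rceil\ge m$, let $N=\lfloor K\rfloor+1$, and let $(f_X,\sigma)\in\Theta$.*

*(a). If $f_U$ is even and $\mathbb E|U|^{\lceil K\rceil}<\infty$, then, allowing the right side to be infinite,*

$$\mathrm{MISE}_n(f_X)\le c\,\frac{(N-m)!}{(N+m)!}+\frac1n\sum_{k=1}^{\lceil K\rceil}w_k^2\,4^k(k+1/2)\Big\{\sum_{\ell=1}^k\binom k\ell(\mathbb E\,T_{1,\ell}^2)^{1/2}\Big\}^2 .$$

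*(b). If $U\sim N(0,1)$, then*

$$\mathrm{MISE}_n(f_X)\le c\,\frac{(N-m)!}{(N+m)!}+\frac1n\sum_{k=1}^{\lceil K\rceil}w_k^2\,(k+1/2)\,(5+3d)^{2k}\,(2k-1)!!\,.$$

**Remark 1.** Taking suprema over $\Theta$ yields both parts of Theorem 1 of [2]. Indeed,

$$\frac{(N+m)!}{(N-m)!}=\prod_{j=1}^m(N+1-j)(N+j)\ge\prod_{j=1}^m(\lfloor K\rfloor+3/2-j)^2,$$

so our first term is smaller than their $c\{1+m/(\lfloor K\rfloor+3/2)\}\prod_{j=1}^m(\lfloor K\rfloor+3/2-j)^{-2}$. In (a) the second terms agree. In (b), our $(5+3d)^{2k}$ replaces their $C^*k^2(6+4d)^{2k}$, where $C^*>2$. We do not reprove their auxiliary bound on singular values, since it plays no role here.

The rate of convergence follows directly, for the same range of truncation parameters as in Theorem 2 of [2].

**Theorem 2.** *If $U\sim N(0,1)$ and $K=\lfloor c_0\log n/\log\log n\rfloor$ with $c_0\in(0,1)$, then as $n\to\infty$,*

$$\sup_{(f_X,\sigma)\in\Theta}\mathrm{MISE}_n(f_X)=O\{(\log n/\log\log n)^{-2m}\}. \tag{4.1}$$

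The next theorem says that no estimator improves on this rate, which is the optimality result in Appendix A.3 of [2].

**Theorem 3.** *If $U\sim N(0,1)$, then*

$$\liminf_{n\to\infty}\ (\log n/\log\log n)^{2m}\ \inf_{\tilde f}\ \sup_{(f_X,\sigma)\in\Theta}\mathbb E\|\tilde f-f_X\|^2>0,$$

*where the infimum is over all estimators based on the $W_{i,j}$'s. This remains true if $\sigma\equiv d$ is known.*

## 5. Extension to other error distributions

The rates in [2] concern normal errors. The proof of Lemma 1(a) also leads to a bound on $\gamma_\ell$ that does not depend on $f_U$, and hence to a rate for other errors. This extension is not needed for Theorems 1 to 3.

**Theorem 4.** *Suppose that $f_U$ is even and that $\mu_{2k}\le C^kk^{\beta k}$ for all $k\ge1$, for some constants $C>0$ and $\beta\ge0$. If $K=\lfloor c_0\log n/\log\log n\rfloor$ with $0<c_0<1/(2+\beta)$, then (4.1) holds.*

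The condition holds for bounded errors with $\beta=0$ and for Laplace errors with $\beta=2$. Theorem 4 is only an upper bound, and we do not claim that the rate is optimal for these distributions.

## Appendix A: Technical arguments

### A.1. Proofs of the main results

**Proof of Lemma 1.** Exchanging $U_1$ and $U_2$ shows that $Q_\nu=Q_{\ell-\nu}$. Hence, for any $p=\sum_{\nu=0}^\ell p_\nu y_1^{\ell-\nu}y_2^\nu$,

$$Lp=\sum_{\nu=0}^q\tilde p_\nu Q_\nu,\qquad\text{where }\ \tilde p_\nu=p_\nu+p_{\ell-\nu}\,1\{2\nu<\ell\}. \tag{A.1}$$

Put $S=(y_1+y_2)/2$, $D=(y_1-y_2)/2$, $A=(U_1+U_2)/2$ and $B=(U_1-U_2)/2$. The substitution $y_j=x+sU_j$ turns $S$ into $x+sA$ and $D$ into $sB$.

(a). By (A.1), the span of $Q_0,\dots,Q_q$ contains the polynomials

$$L(S^{\ell-2r}D^{2r})=s^{2r}\,\mathbb E\{(x+sA)^{\ell-2r}B^{2r}\},\qquad r=0,\dots,q. \tag{A.2}$$

Since $\mathbb E(B^{2r})>0$, the lowest power of $s$ in (A.2) is exactly $s^{2r}$. These $q+1$ polynomials are therefore linearly independent. So $Q_0,\dots,Q_q$ is a basis of $V_\ell$, which means that $\mathcal M_U(\ell)$ is invertible.

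(b). Here $A$ and $B$ are independent $N(0,1/2)$ variables, so $\xi=A+\mathrm iB$ has the same law as $e^{\mathrm i\theta}\xi$ for every real $\theta$. This forces $\mathbb E(\xi^j)=0$ for all $j\ge1$. For $p=\operatorname{Re}\{(S+\mathrm iD)^\ell\}$, it follows that

$$Lp=\operatorname{Re}\,\mathbb E(x+s\xi)^\ell=x^\ell .$$

By (A.1) and the uniqueness of the solution of (3.1), $\gamma_{\ell,\nu}=\tilde p_\nu$. As $S+\mathrm iD=2^{-1/2}(e^{\mathrm i\pi/4}y_1+e^{-\mathrm i\pi/4}y_2)$, the binomial theorem gives

$$p_\nu=p_{\ell-\nu}=2^{-\ell/2}\binom\ell\nu\cos\frac{(\ell-2\nu)\pi}4 .$$

This proves the formula, and $|\gamma_\ell|_1\le\sum_{\nu=0}^\ell|p_\nu|\le2^{\ell/2}$. $\square$

**Proof of Theorem 1.** (a). By (3.2), $\hat f_{X,k}$ is unbiased for $f_{X,k}$. Moreover $f_{X,0}\varphi_0=1/2$, the weights lie in $[0,1]$, and $w_k=1$ for $k<N$. Parseval's identity therefore gives

$$\mathrm{MISE}_n(f_X)\le\sum_{k\ge N}f_{X,k}^2+\sum_{k=1}^{\lceil K\rceil}w_k^2\operatorname{Var}(\hat f_{X,k}). \tag{A.3}$$

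For the first sum, differentiate Legendre's equation $(1-x^2)\varphi_k''-2x\varphi_k'+k(k+1)\varphi_k=0$ a total of $j$ times and multiply by $(1-x^2)^j$, to obtain

$$\{(1-x^2)^{j+1}\varphi_k^{(j+1)}\}'=-(k-j)(k+j+1)(1-x^2)^j\varphi_k^{(j)}.$$

Write $[f,g]_j=\int_{-1}^1(1-x^2)^jf^{(j)}g^{(j)}\,dx$. If $f\in C^m(-1,1)$ and $\|f^{(m)}\|<\infty$, then $f^{(j)}$ is bounded for $0\le j<m$. Integration by parts thus produces no boundary terms, and gives

$$[f,\varphi_k]_{j+1}=(k-j)(k+j+1)\,[f,\varphi_k]_j,\qquad 0\le j<m.$$

For $k\ge m$, we conclude that $[f,\varphi_k]_m=\lambda_k\langle f,\varphi_k\rangle$, where $\lambda_k=(k+m)!/(k-m)!$ increases with $k$. Taking $f=\varphi_{k'}$ shows that the functions $\lambda_k^{-1/2}\varphi_k^{(m)}$, $k\ge m$, are orthonormal for the weight $(1-x^2)^m$. Since $N\ge\lceil K\rceil\ge m$, Bessel's inequality for $f_X^{(m)}$ yields

$$\lambda_N\sum_{k\ge N}f_{X,k}^2\le\sum_{k\ge m}\lambda_kf_{X,k}^2\le[f_X,f_X]_m\le c. \tag{A.4}$$

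For the second sum, note that if $0\le t<k$ and $j=\lfloor t\rfloor$, then

$$|t(t-1)\cdots(t-k+1)|\le(j+1)!\,(k-1-j)!\le k!\,.$$

So the last binomial coefficient in (2.1) has absolute value at most $1$ for $1\le\ell\le k$. The individuals are i.i.d. and $T_{i,0}$ is constant, so Minkowski's inequality gives

$$\operatorname{Var}(\hat f_{X,k})\le\frac1n\,\mathbb E\Big(\sum_{\ell=1}^ka_{k,\ell}T_{1,\ell}\Big)^2\le\frac{4^k(k+1/2)}n\Big\{\sum_{\ell=1}^k\binom k\ell(\mathbb E\,T_{1,\ell}^2)^{1/2}\Big\}^2. \tag{A.5}$$

Inserting (A.4) and (A.5) into (A.3) proves (a).

(b). The two replicates have the same law, so $\mathbb E(W_{1,1}^{2\ell-2\nu}W_{1,2}^{2\nu})\le\mathbb E(W_{1,1}^{2\ell})$ by Hölder's inequality. Also $|W_{1,1}|\le1+d|U_{1,1}|$. For any error law with $\mu_{2\ell}<\infty$, two applications of Minkowski's inequality then give

$$(\mathbb E\,T_{1,\ell}^2)^{1/2}\le|\gamma_\ell|_1\,(\mathbb E\,W_{1,1}^{2\ell})^{1/2}\le|\gamma_\ell|_1\,\big(1+d\,\mu_{2\ell}^{1/(2\ell)}\big)^\ell. \tag{A.6}$$

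In the normal case, $1\le\mu_{2\ell}=(2\ell-1)!!\le(2k-1)!!$ for $\ell\le k$. By Lemma 1(b), the right side of (A.6) is then at most $\{\sqrt2(1+d)\}^\ell\sqrt{(2k-1)!!}$. Substituting this in (A.5) and using the binomial theorem,

$$n\operatorname{Var}(\hat f_{X,k})\le(k+1/2)\,\{2+2\sqrt2(1+d)\}^{2k}\,(2k-1)!!\,.$$

Since $2+2\sqrt2(1+d)\le5+3d$, this proves (b). $\square$

**Proof of Theorem 2.** For large $n$ we have $K\ge m$, so Theorem 1(b) applies. Its first term is $O(K^{-2m})$. Because $(2k-1)!!\le(2K)^K$ for $k\le K$, and $K\log K=\{c_0+o(1)\}\log n$, its second term is at most

$$n^{-1}\exp\{K\log K+O(K)\}=n^{c_0-1+o(1)}=o(K^{-2m}).$$

Both bounds are uniform over $\Theta$. $\square$

### A.2. Optimality of the rate

**Proof of Theorem 3.** Take $\sigma\equiv d$ and $J=\lceil3\log n/\log\log n\rceil$. Fix an infinitely differentiable function $\psi\not\equiv0$ with compact support in $(0,2)$. The $J+2$ functions $\psi\{(J+2)(x+1)-2j\}$, $j=0,\dots,J+1$, have disjoint supports in $(-1,1)$. Every $g$ in their span therefore satisfies

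$$\|g^{(m)}\|=\kappa\,(J+2)^m\|g\|,\qquad\text{where }\ \kappa^2=\int(\psi^{(m)})^2\Big/\int\psi^2>0. \tag{A.7}$$

As the span has dimension $J+2$, it contains some $g\neq0$ that satisfies the $J+1$ linear conditions

$$\int g(x)\,dx=0,\qquad\int x^je^{-x^2/d^2}g(x)\,dx=0\quad\text{for }j=0,\dots,J-1. \tag{A.8}$$

Rescale $g$ so that $\|g^{(m)}\|^2=c_1:=\min(c,4^{-m-1})$. Since $g$ vanishes near $-1$, integrating $m$ times gives

$$\sup|g|\le2^{m-1}\int|g^{(m)}|\le2^m\|g^{(m)}\|\le1/2.$$

Hence the two functions $f_\pm=(1/2\pm g)1_{[-1,1]}$ are densities in $\mathcal F(c,m)$, and $\int|g|\le1$.

Let $h_\pm$ be the density of $(W_{1,1},W_{1,2})$ when $f_X=f_\pm$, and let $h_0$ be the $N(0,d^2I_2)$ density. With $t=(y_1+y_2)/d^2$, we have

$$h_+(y)-h_-(y)=2h_0(y)\int_{-1}^1e^{xt}\,e^{-x^2/d^2}g(x)\,dx.$$

By (A.8), we may subtract from $e^{xt}$ its Taylor polynomial of degree $J-1$ in $x$. For $|x|\le1$, the remainder is at most $|t|^Je^{|t|}/J!$ in absolute value. Under $h_0$, the variable $t$ is distributed as $G\sim N(0,2/d^2)$, and

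$$\mathbb E(G^{2J})=(2/d^2)^J(2J-1)!!\le(2/d)^{2J}J!\,.$$

By the Cauchy–Schwarz inequality, the total variation distance $\delta$ between $h_+$ and $h_-$ satisfies

$$\delta=\frac12\int|h_+-h_-|\le\frac{\mathbb E(|G|^Je^{|G|})}{J!}\le(\mathbb E\,e^{2|G|})^{1/2}\,\frac{(2/d)^J}{\sqrt{J!}}=n^{-3/2+o(1)}.$$

The joint densities $h_\pm^{\otimes n}$ of the whole sample are thus at total variation distance at most $n\delta=o(1)$.

Finally, any estimator $\tilde f$ satisfies $\|\tilde f-f_+\|^2+\|\tilde f-f_-\|^2\ge\|f_+-f_-\|^2/2=2\|g\|^2$. Averaging the two risks and using (A.7),

$$\max_\pm\,\mathbb E_{f_\pm}\|\tilde f-f_\pm\|^2\ge\|g\|^2\int\min(h_+^{\otimes n},h_-^{\otimes n})\ge\frac{c_1(1-n\delta)}{\kappa^2(J+2)^{2m}}.$$

The theorem follows from the choice of $J$. $\square$

### A.3. Proof of Theorem 4

We keep the notation of the proof of Lemma 1. Replacing $U_2$ by $-U_2$ shows that $A$ and $B$ have the same law. By Hölder's inequality,

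$$\rho_{j,r}:=\mathbb E(A^{2j-2r}B^{2r})/\mathbb E(B^{2j})\in[0,1],\qquad0\le r\le j,$$

and $\rho_{j,j}=1$. Define $b_0=1$ and $b_j=-\sum_{r=0}^{j-1}\binom{2j}{2r}\rho_{j,r}b_r$ for $j\ge1$. Since $\sum_{r=0}^{j-1}1/(2j-2r)!\le\cosh1-1<1$, induction gives $|b_j|\le(2j)!$.

Let $p=\sum_{r=0}^q\binom\ell{2r}b_rS^{\ell-2r}D^{2r}$. By (A.2) and the identity $\binom\ell{2r}\binom{\ell-2r}{2j-2r}=\binom\ell{2j}\binom{2j}{2r}$, the coefficient of $x^{\ell-2j}s^{2j}$ in $Lp$ is

$$\binom\ell{2j}\mathbb E(B^{2j})\sum_{r=0}^j\binom{2j}{2r}\rho_{j,r}b_r=1\{j=0\}.$$

Thus $Lp=x^\ell$, and $\gamma_{\ell,\nu}=\tilde p_\nu$ by (A.1) and (3.1). The absolute values of the coefficients of $S^{\ell-2r}D^{2r}$, as a polynomial in $(y_1,y_2)$, sum to at most $1$. Hence

$$|\gamma_\ell|_1\le\sum_{r=0}^q\binom\ell{2r}(2r)!=\ell!\sum_{r=0}^q\frac1{(\ell-2r)!}\le e\,\ell!\,.$$

For $1\le\ell\le K$, (A.6) and the moment condition now give

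$$(\mathbb E\,T_{1,\ell}^2)^{1/2}\le e\,K!\,\big(1+d\sqrt C\,K^{\beta/2}\big)^K.$$

Uniformly over $\Theta$, the second term in Theorem 1(a) is therefore at most

$$n^{-1}\exp\{(2+\beta)K\log K+O(K)\}=n^{(2+\beta)c_0-1+o(1)}=o(K^{-2m}).$$

The first term is $O(K^{-2m})$, which proves (4.1). $\square$
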